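# The best meshes for a one-dimensional optimal design problem without relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the optimal mixture of two materials in an interval under a volume constraint. We ask how fast its discretization by unions of cells can converge when the mesh is chosen independently of the available amount $\kappa$ of material. On uniform meshes the order can be one, against two for the relaxed problem. We assume that the cost is $C^{1,1}$ and the source is $W^{1,1}$. Along any sequence of meshes whose smallest cell length $\rho$ decreases at least geometrically, we prove that the error is asymptotically at least $K\rho^2\log^2\rho$, for almost every $\kappa$ at which there is a nondegenerate classical solution with a positive multiplier. The constant $K$ is explicit, and small random perturbations of the uniform mesh attain it. For almost every such $\kappa$, the discrete designs attaining it have $(3/\pi^2+o(1))|\log\rho|$ connected components, although the exact solution has finitely many. We also construct graded meshes with $n$ cells, independent of the data, on which the unrelaxed problem has error $O(n^{-2})$. No $n$-dimensional space of relaxed controls has a better worst-case order.

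**Key words.** Optimal design, relaxation, lower bounds, random meshes, graded meshes, integrality gap.

**AMS subject classification.** 49M25, 49J45, 65L50, 90C10.

## 1 Introduction

Let $\alpha,\beta>0$. For a measurable set $\omega\subset(0,1)$, let $u_\omega$ solve

$$-\big((\alpha\chi_\omega+\beta(1-\chi_\omega))u'\big)'=f\ \text{ in }(0,1),\qquad u(0)=u(1)=0.$$

Given $\kappa\in(0,1)$, we consider the problem

$$I(\kappa)=\inf_{|\omega|\le\kappa}\mathcal J(\omega),\qquad \mathcal J(\omega)=\int_\omega F_1(x,u_\omega,u_\omega')\,dx+\int_{(0,1)\setminus\omega}F_2(x,u_\omega,u_\omega')\,dx.\tag{1.1}$$

The infimum need not be attained. In the relaxed problem, $\chi_\omega$ is replaced by a proportion $\theta$ with values in $[0,1]$. On a mesh of size $r$ one can minimize either over unions of cells or over proportions which are constant in each cell.

Casado-Díaz, Castro, Luna-Laynez and Zuazua [3] compared these two methods. For the relaxed one they proved an error $o(r)$, and $O(r^2)$ if $f$ is bounded and some optimal control has bounded variation. For the unrelaxed one they proved an error $O(r^{1/2})$, and $O(r^{1-\varepsilon})$ if the data are smooth and $F_1,F_2$ do not depend on $u$. They asked whether $O(r)$ holds ([3], Remark 2.9). They also gave an example with a classical solution in which the two errors are of exact orders $r^2$ and $r$. From this they concluded that relaxation accelerates convergence even when it is not needed for existence.

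The bound $O(r)$ does hold, by a known rounding argument. However, order one is not the limit of the unrelaxed method. The example in [3] uses uniform meshes, on which a union of cells may have to leave unused an amount of material of order $r$. If the cells have different lengths, this amount can be reduced by exchanging cells near an interface, at the price of misplacing some material. We determine the best possible balance. For $F_i\in C^{1,1}_{loc}$, possibly depending on $u$, and $f\in W^{1,1}$, our results are the following.

- On every sequence of meshes whose smallest cell length $\rho$ decreases at least geometrically, the unrelaxed error is at least $(K-o(1))\rho^2\log^2\rho$ for almost every *regular* $\kappa$. Regular means that the constraint has a positive multiplier and that there is a nondegenerate classical solution (Definition 2.2). If $s_1,\dots,s_q$ are the absolute slopes of the switching function at the interfaces, then
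$$K=\frac{3}{2\pi^2}\Big(\frac1{s_1}+\dots+\frac1{s_q}\Big)^{-1}.$$

- There is a single sequence of asymptotically uniform meshes on which the error is $O(r^2\log^2r)$ for all data, and at most $(K+o(1))r^2\log^2r$ for every regular $\kappa$.

- The optimal constant forces a spurious microstructure. For almost every regular $\kappa$, the designs which attain it have $(3/\pi^2+o(1))|\log\rho|$ connected components. The factor $3/\pi^2$ does not depend on the problem.

- If very small cells are allowed, the logarithm disappears. Explicit meshes with $n$ cells, independent of the data, give an unrelaxed error $O(n^{-2})$. No $n$-dimensional space of relaxed controls improves this order in the worst case.

Thus, for these data, the gain in order due to relaxation depends on the mesh. It can be a factor $1/r$ on uniform meshes, it is a factor $\log^2r$ on the best quasi-uniform ones, and it vanishes on the best graded ones.

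Let us describe the closest earlier work besides [3]. First-order estimates for rounded controls are known for ordinary differential equations ([11], [12]), and Lemma 3.3 is a one-sided form of the sum-up rounding in [12]. Higher-order approximation by piecewise constant controls, without regularity of the optimal control, goes back to Veliov [13]. The use of the primitive of a variation is due to Goh [6]. Proposition 2.1 adapts these ideas and is only our starting point. Nonuniform rounding grids are used in [1], where they are adapted to the relaxed control.

The squared logarithm has a well-known counterpart in random linear integer programming. Lueker [8] bounded the mean integrality gap of the random knapsack problem by $C\log^2n/n$; see also [2], [4], [7]. From this literature we take the idea of filling the slack by changing variables of small reduced cost, and that of counting the solutions of small reduced cost. Following the growth of a set of approximate subset sums is an idea of [9]. The product measure in Section 4 is the one used for random integer partitions ([5], [14]). In contrast with the knapsack results, our functional is nonlinear, our lower bound holds for every deterministic mesh, and one sequence of meshes serves all data at once. To our knowledge, Theorems 2.3, 2.4 and 2.7 are new.

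**Some definitions and notations:**

- A mesh $\mathcal P$ is a family of nodes $0=y_0<\dots<y_n=1$. Its cells are the intervals $[y_{k-1},y_k)$. Their largest and smallest lengths are $r$ and $\rho$.
- If $\omega$ is a union of cells, $\mathcal N(\omega)$ is the number of its connected components.
- For $v\in L^\infty(0,1)$ we write $V_v(x)=\int_0^xv$ and
$$\|v\|_*=\max|V_v|,\qquad \|v\|_{-1}^2=V_v(1)^2+\int_0^1V_v^2.$$
Thus $\|v\|_{-1}\le\sqrt2\|v\|_*\le\sqrt2\|v\|_{L^1}$.
- Integrals without limits are over $(0,1)$. Logarithms are natural.
- The positive constants $C,c$ may depend on $\alpha,\beta,f,F_i,\kappa$ and may vary between occurrences.

## 2 Choice of the mesh and error estimates

### 2.1 Estimates on an arbitrary mesh

We use two sets of assumptions:

$$f\in L^1(0,1),\qquad F_1,F_2\ \text{locally Lipschitz in }[0,1]\times\mathbb R^2,\tag{H0}$$

$$f\in W^{1,1}(0,1),\qquad F_1,F_2\in C^{1,1}_{loc}([0,1]\times\mathbb R^2).\tag{H1}$$

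Put $\Delta=1/\alpha-1/\beta$. For $\theta\in L^\infty(0,1;[0,1])$ let $z_\theta=1/\beta+\Delta\theta$, and define the state $u_\theta$ and the flux $\sigma_\theta$ by

$$u_\theta'=z_\theta\sigma_\theta,\qquad-\sigma_\theta'=f,\qquad u_\theta(0)=u_\theta(1)=0.$$

The relaxed functional is

$$\hat{\mathcal J}(\theta)=\int\Big(\theta F_1(x,u_\theta,\sigma_\theta/\alpha)+(1-\theta)F_2(x,u_\theta,\sigma_\theta/\beta)\Big)dx,$$

and $\hat{\mathcal J}(\chi_\omega)=\mathcal J(\omega)$. By Theorem 2.2 of [3], under (H0), $I(\kappa)$ is the minimum of $\hat{\mathcal J}$ in

$$\hat{\mathcal U}_\kappa=\Big\{\theta\in L^\infty(0,1;[0,1]):\ \int\theta\le\kappa\Big\}.$$

Let $\mathcal U_\kappa(\mathcal P)$ be the family of unions of cells with measure at most $\kappa$. The error of the unrelaxed method is

$$e(\mathcal P,\kappa)=\min_{\omega\in\mathcal U_\kappa(\mathcal P)}\mathcal J(\omega)-I(\kappa).$$

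The error $\hat e(\mathcal P,\kappa)$ of the relaxed method is defined in the same way, with the functions of $\hat{\mathcal U}_\kappa$ which are constant in each cell.

**Proposition 2.1** *Let $\mathcal P$ be any mesh. Under (H0) we have $e(\mathcal P,\kappa)\le Cr$. Under (H1) we have $\hat e(\mathcal P,\kappa)\le Cr^2$.*

The first estimate answers the question in [3]. The second does not require an optimal control of bounded variation.

### 2.2 The main results

Assume (H1). By Lemma 3.1 below, $\hat{\mathcal J}$ has at every $\theta$ a derivative $\varphi_\theta\in C^1([0,1])$. A relaxed solution $\theta_0$ minimizes $\theta\mapsto\int\varphi_{\theta_0}\theta$ in the convex set $\hat{\mathcal U}_\kappa$. Hence there is a multiplier $\lambda\ge0$ such that the *switching function* $\psi=\varphi_{\theta_0}+\lambda$ satisfies

$$\theta_0=1\ \text{ a.e. in }\{\psi<0\},\qquad\theta_0=0\ \text{ a.e. in }\{\psi>0\},\qquad\lambda\Big(\kappa-\int\theta_0\Big)=0.\tag{2.1}$$

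**Definition 2.2** *We say that $\kappa\in(0,1)$ is regular if there is a relaxed solution $\theta_0$, with a multiplier $\lambda>0$, such that:*

*i) $\psi(0)\psi(1)\ne0$, and $\psi'\neq0$ at every zero of $\psi$.*

*ii) For some $c>0$, we have $\hat{\mathcal J}(\theta)-I(\kappa)\ge c\|\theta-\theta_0\|_{L^1}^2$ for all $\theta\in\hat{\mathcal U}_\kappa$.*

Conditions of this type are usual for bang-bang controls (see e.g. [10]). They imply that $\theta_0$ and $\lambda$ are unique, and that $\theta_0=\chi_{\omega_0}$ with $\omega_0=\{\psi<0\}$ and $|\omega_0|=\kappa$. Moreover, $\psi$ has finitely many zeros $x_1<\dots<x_q$, with $q\ge1$. We put

$$s_j=|\psi'(x_j)|,\qquad K=K(\kappa)=\frac3{2\pi^2}\Big(\sum_{j=1}^q\frac1{s_j}\Big)^{-1}.\tag{2.2}$$

**Theorem 2.3** *Assume (H1). Let $\mathcal P_n$ be any meshes whose smallest cell lengths satisfy $\sum_n\rho_n^a<\infty$ for every $a>0$. Then the following holds for almost every regular $\kappa$.*

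*a) We have*

$$\liminf_{n\to\infty}\frac{e(\mathcal P_n,\kappa)}{\rho_n^2\log^2\rho_n}\ge K(\kappa).$$

*b) If $\omega_n\in\mathcal U_\kappa(\mathcal P_n)$ and $\mathcal J(\omega_n)-I(\kappa)\le(K(\kappa)+o(1))\rho_n^2\log^2\rho_n$, then*

$$\lim_{n\to\infty}\frac{\mathcal N(\omega_n)}{|\log\rho_n|}=\frac3{\pi^2}.$$

To attain this bound, fix numbers $\eta_n\in(0,1]$ with

$$\eta_n\to0,\qquad\eta_n\log n\to\infty.\tag{2.3}$$

For each $n$, take $\ell_1,\dots,\ell_n$ independent and uniformly distributed in $[1,1+\eta_n]$. Let $\mathcal R_n$ be the mesh whose $k$-th cell has length $\ell_k/\Lambda$, where $\Lambda=\ell_1+\dots+\ell_n$. All its cells have length $(1+o(1))/n$.

**Theorem 2.4** *With probability one, the following holds simultaneously for all data satisfying (H1) and all $\kappa\in(0,1)$.*

*a) $e(\mathcal R_n,\kappa)=O(n^{-2}\log^2n)$.*

*b) If $\kappa$ is regular, then $e(\mathcal R_n,\kappa)\le(K(\kappa)+o(1))\,n^{-2}\log^2n$.*

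Combining the two theorems, we obtain

**Corollary 2.5** *Fix a realization for which Theorem 2.4 holds, assume (H1), and let $n$ run over the powers of two. For almost every regular $\kappa$,*

$$e(\mathcal R_n,\kappa)\sim K(\kappa)\,\frac{\log^2n}{n^2},$$

*and every sequence of discrete minimizers satisfies $\mathcal N(\omega_n)\sim\frac3{\pi^2}\log n$.*

**Remark 2.6** In Theorem 2.3 the meshes may depend on $\alpha,\beta,f,F_i$, but not on $\kappa$. An exceptional set is unavoidable, since the error vanishes when the $x_j$ are nodes. Every sequence with $\rho_n\to0$ has a subsequence to which the theorem applies. Therefore no quasi-uniform sequence of meshes gives an error $o(r^2\log^2r)$ on a set of regular $\kappa$ of positive measure.

We now give up quasi-uniformity. For $m\ge1$, let $\mathcal G_m$ have the nodes $k2^{-m}$, $0\le k\le2^m$, together with

$$(k+2^{-j})2^{-m},\qquad1\le j\le m,\quad0\le k<2^m,\quad k\text{ a multiple of }2^{\lfloor j/2\rfloor}.\tag{2.4}$$

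**Theorem 2.7** *The mesh $\mathcal G_m$ has at most $4\cdot2^m$ cells. Under (H1), for every $\kappa\in(0,1)$, we have $e(\mathcal G_m,\kappa)\le C4^{-m}$.*

### 2.3 Optimality

The next result concerns the example of [3], Proposition 2.8, where $\kappa=2/3$.

**Proposition 2.8** *Let $\alpha<\beta$, $f=1$, $F_1(x,u,\xi)=-\alpha\xi^2$ and $F_2(x,u,\xi)=-\beta\xi^2$.*

*a) Every $\kappa\in(0,1)$ is regular, the optimal set has two components, and*

$$K(\kappa)=\frac{3(\beta-\alpha)(1-\kappa)}{4\pi^2\alpha\beta}.$$

*b) For every $n$-dimensional subspace $\mathcal V$ of $L^\infty(0,1)$ there is $\kappa\in[1/4,3/4]$ such that*

$$\hat{\mathcal J}(\theta)-I(\kappa)\ge\frac{\Delta}{1024(n+1)^2},\qquad\forall\,\theta\in\mathcal V\cap\hat{\mathcal U}_\kappa.$$

So neither relaxation nor controls of higher degree improve the worst-case order in Theorem 2.7. On the other hand, some smoothness beyond (H0) is needed to go past order one.

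**Proposition 2.9** *Let $\alpha<\beta$, $f=1$, $\kappa\ge1/2$ and $F_1=F_2=|u-u^*(x)|$, where $u^*$ is the state for $\theta\equiv1/2$. Every mesh with $n$ cells satisfies $\hat e(\mathcal P,\kappa)=0$ and $e(\mathcal P,\kappa)\ge\Delta/(256(n+2))$.*

### 2.4 Finite element approximation

Let $\mathcal J^h$ be obtained from $\mathcal J$ by replacing $u_\omega$ with its $P_1$ Galerkin approximation on a mesh of size $h$. Lemma 2.11 of [3] states that, under (H0), $|\mathcal J^h(\omega)-\mathcal J(\omega)|\le Ch$ whenever $\omega$ is a union of cells of that mesh. All the nodes of $\mathcal G_m$ are multiples of $4^{-m}$, so Theorem 2.7 gives

**Corollary 2.10** *Assume (H1) and compute the state on the uniform mesh of size $h=4^{-m}$. Every minimizer $\omega$ of $\mathcal J^h$ in $\mathcal U_\kappa(\mathcal G_m)$ satisfies $0\le\mathcal J(\omega)-I(\kappa)\le Ch$.*

This problem has at most $4h^{-1/2}$ binary unknowns. Its accuracy and its number of control variables are of the same orders as for the relaxed bigrid method of [3]. This is a statement about approximation: we make no claim that the binary problem is as easy to solve.

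## 3 Proof of the estimates on an arbitrary mesh

We begin with an expansion of the functional. The weak norm in its remainder is needed to identify the constant $K$.

**Lemma 3.1** *Let $\theta$ and $\theta+v$ belong to $L^\infty(0,1;[0,1])$. Under (H0),*

$$|\hat{\mathcal J}(\theta+v)-\hat{\mathcal J}(\theta)|\le C\|v\|_*.\tag{3.1}$$

*Under (H1) there are functions $\varphi_\theta$, bounded in $W^{2,1}(0,1)$ uniformly in $\theta$, such that*

$$\Big|\hat{\mathcal J}(\theta+v)-\hat{\mathcal J}(\theta)-\int\varphi_\theta v\Big|\le C\|v\|_{-1}^2,\tag{3.2}$$

$$\|\varphi_{\theta+v}-\varphi_\theta\|_{C^1}\le C\|v\|_{L^1}.\tag{3.3}$$

**Proof.** States and fluxes are uniformly bounded. We write $u,\sigma,z$ for $u_\theta,\sigma_\theta,z_\theta$, and $V=V_v$. The difference $\tilde c=\sigma_{\theta+v}-\sigma$ is a constant, and $\tilde u=u_{\theta+v}-u$ satisfies $\tilde u'=\tilde c\,z_{\theta+v}+\Delta\sigma v$. Therefore

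$$\tilde u(x)=\Delta\sigma(x)V(x)+\tilde c\int_0^xz_{\theta+v}+\Delta\int_0^xfV,\qquad\tilde u(1)=0.\tag{3.4}$$

This gives $|\tilde c|+\|\tilde u\|_{L^\infty}\le C\|v\|_*$. The function

$$G=F_1(x,u,\sigma/\alpha)-F_2(x,u,\sigma/\beta)$$

is bounded in $W^{1,1}$, and $\hat{\mathcal J}(\theta+v)-\hat{\mathcal J}(\theta)=\int Gv+O(|\tilde c|+\|\tilde u\|_{L^\infty})$. An integration by parts proves (3.1).

Assume now (H1). Since $f$ is bounded, (3.4) gives

$$|\tilde c|+\|\tilde u\|_{L^2}+\|\tilde u-\Delta\sigma V\|_{H^1}\le C\|v\|_{-1}.\tag{3.5}$$

Evaluating the derivatives of $F_1,F_2$ at the same arguments as in $G$, put

$$a_i=\partial_uF_i,\qquad b_1=\partial_\xi F_1/\alpha,\qquad b_2=\partial_\xi F_2/\beta.$$

These are uniformly Lipschitz functions of $x$. Let $a=\theta a_1+(1-\theta)a_2$ and $b=\theta b_1+(1-\theta)b_2$. By Taylor's formula,

$$\hat{\mathcal J}(\theta+v)-\hat{\mathcal J}(\theta)=\int Gv+\int(a\tilde u+b\tilde c)+\int v\big((a_1-a_2)\tilde u+(b_1-b_2)\tilde c\big)+O(\|v\|_{-1}^2).$$

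The third integral is also $O(\|v\|_{-1}^2)$. Indeed, by (3.5) and the inequality $|\int v\zeta|\le C\|v\|_{-1}\|\zeta\|_{H^1}$, it suffices to consider

$$\int(a_1-a_2)\sigma vV=\frac12\int(a_1-a_2)\sigma\,(V^2)',$$

which we integrate by parts.

In the second integral we use $\tilde u=\tilde c\int_0^xz+\Delta\int_0^x\sigma v+\Delta\tilde cV$. The last term is $O(\|v\|_{-1}^2)$, both in $L^2$ and at $x=1$. In particular, $\tilde c\int z=-\Delta\int\sigma v+O(\|v\|_{-1}^2)$. We obtain (3.2) with

$$\varphi_\theta=G+\Delta\sigma p,\qquad p(x)=\int_x^1a-\Big(\int z\Big)^{-1}\int_0^1\Big(b(y)+a(y)\int_0^yz\Big)dy.\tag{3.6}$$

When we differentiate, the terms containing $\theta$ as a factor cancel:

$$\varphi_\theta'=\partial_xF_1-\partial_xF_2+\sigma\Big(\frac{a_1}\beta-\frac{a_2}\alpha\Big)-f\,(b_1-b_2+\Delta p).\tag{3.7}$$

The right-hand side is bounded in $W^{1,1}$. Finally, replacing $\theta$ by $\theta+v$ changes $G,\sigma,a_i,b_i,\partial_xF_i$ and $p$ by at most $C\|v\|_{L^1}$ in the uniform norm. This proves (3.3). □

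From (2.1) and (3.2) we deduce, for every $\theta\in L^\infty(0,1;[0,1])$,

$$\hat{\mathcal J}(\theta)-I(\kappa)=\int|\psi|\,|\theta-\theta_0|+\lambda\Big(\kappa-\int\theta\Big)+O\big(\|\theta-\theta_0\|_{-1}^2\big).\tag{3.8}$$

The first term is the price of misplaced material, and the second is that of unused material.

**Lemma 3.2** *Assume (H1), and let $Z_w$ be the set of points of $[0,1]$ at distance at most $w$ from a zero of $\psi$. Then $\int_{Z_w}|\psi|\le Cw^2$.*

**Proof.** Take a maximal family $t_1<\dots<t_k$ of zeros with gaps at least $w$. The intervals $[t_j-2w,t_j+2w]$ cover $Z_w$. The integral of $|\psi|$ on each of them is at most $4w^2$ times the maximum of $|\psi'|$ there. For $j<k$, Rolle's theorem bounds this maximum by the integral of $|\psi''|$ on $[t_j-2w,t_{j+1}+2w]\cap[0,1]$. No point belongs to more than six of the latter intervals. Hence

$$\int_{Z_w}|\psi|\le4w^2\big(6\|\psi''\|_{L^1}+\|\psi'\|_{L^\infty}\big).\qquad□$$

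**Lemma 3.3** *For every mesh there is a union of cells $\bar\omega$ such that*

$$0\le\int_0^x(\theta_0-\chi_{\bar\omega})<r,\qquad\forall\,x\in[0,1],\tag{3.9}$$

*and $\chi_{\bar\omega}=\theta_0$ in every cell where $\theta_0\equiv0$ or $\theta_0\equiv1$.*

**Proof.** We proceed from left to right. Let $D_k$ be the integral in (3.9) at $x=y_k$. We put the $k$-th cell $T$ in $\bar\omega$ exactly when $D_{k-1}+\int_T\theta_0\ge|T|$ and $\theta_0\not\equiv0$ in $T$. If we do, then $0\le D_k\le D_{k-1}$. Otherwise $D_k=D_{k-1}$ or $0\le D_k<|T|$. This proves (3.9) at the nodes, and the integral is monotone in each cell. The last assertion follows from the rule and $D_{k-1}\ge0$. □

**Proof of Proposition 2.1.** The set $\bar\omega$ is admissible, so the first estimate follows from (3.1) and (3.9).

For the second one, replace $\theta_0$ by its mean value in each cell. The resulting $\theta$ has the same integral and satisfies $\|\theta-\theta_0\|_*\le r$. By (2.1), it agrees with $\theta_0$ outside $Z_r$. We conclude by (3.8) and Lemma 3.2. □

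In the same way, under (H1),

$$\int|\psi|\,|\chi_{\bar\omega}-\theta_0|\le Cr^2.\tag{3.10}$$

In particular, $e(\mathcal P,\kappa)\le Cr^2$ on every mesh when $\lambda=0$.

## 4 Proof of the lower bound

In this section we prove Theorem 2.3. A nearly optimal design must use almost all the material, so it can serve only a very short interval of values of $\kappa$. We then show that there are too few nearly optimal designs to serve most values.

In the next two lemmas, $\kappa$ is a fixed regular value, $t>0$ is fixed, $\rho$ is small and $L=|\log\rho|$. Constants and terms $o(1)$, as $\rho\to0$, may depend on $t$, but not on the mesh or the design. Cutting $(0,1)$ at the midpoints between consecutive zeros of $\psi$, we obtain intervals $\Omega_j\ni x_j$, $1\le j\le q$.

**Lemma 4.1** *Let $\kappa'\in[\kappa-\rho,\kappa]$, and let $\omega$ satisfy*

$$|\omega|\le\kappa',\qquad\mathcal J(\omega)\le I(\kappa')+t\rho^2L^2.\tag{4.1}$$

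*Then*

$$|\omega\triangle\omega_0|\le C\rho L,\qquad\kappa'-|\omega|\le C\rho^2L^2.\tag{4.2}$$

*Moreover, let $\omega^*$ be obtained from $\omega_0$ by moving each interface $x_j$ to the point $x_j^*$ for which $|\omega^*\cap\Omega_j|=|\omega\cap\Omega_j|$. Then $|x_j^*-x_j|\le C\rho L$ and*

$$\sum_{j=1}^qs_j\int_{\Omega_j\cap(\omega\triangle\omega^*)}\min\{|x-x_j^*|,\rho L^3\}\,dx\le(t+o(1))\rho^2L^2.\tag{4.3}$$

**Proof.** Put $\mu=|\omega\triangle\omega_0|$, $\delta=\kappa-\kappa'$ and $D=\kappa-|\omega|$, so that $\delta\le D\le\mu$. Removing from $\omega_0$ an interval of length $\delta$ adjacent to $x_1$, we get from (3.8) that $I(\kappa')\le I(\kappa)+\lambda\delta+C\rho^2$. Hence

$$\mathcal J(\omega)-I(\kappa)\le\lambda\delta+C\rho^2L^2.\tag{4.4}$$

Condition ii) of Definition 2.2 gives a first bound $\mu\le C\sqrt\rho$.

The interval of length $2\mu$ adjacent to $x_1$ and exterior to $\omega_0$ contains a set $E$ of measure $D$ disjoint from $\omega$. By (3.3), $\varphi_{\chi_\omega}=-\lambda+O(\mu)$ in $E$. So, by (3.2),

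$$\mathcal J(\omega\cup E)\le\mathcal J(\omega)-\lambda D+C\mu D.$$

The set $\omega\cup E$ has measure $\kappa$ and differs from $\omega_0$ in a set of measure at least $\mu$. Using ii), (4.4) and the smallness of $\mu$, we find

$$c\mu^2\le-\lambda(D-\delta)+C\mu D+C\rho^2L^2\le-\frac\lambda2(D-\delta)+C\mu\rho+C\rho^2L^2.$$

This proves (4.2). We also have $\sum_j|x_j^*-x_j|\le\mu$.

By (3.8), (4.2) and (4.4), $\int_{\omega\triangle\omega_0}|\psi|\le C\rho^2L^2$. Also $|\psi(x)|\ge c|x-x_j|$ in $\Omega_j$. Therefore $w=\chi_\omega-\chi_{\omega^*}$ satisfies

$$\|w\|_{L^1}\le2\mu,\qquad\sum_j\int_{\Omega_j}|x-x_j^*|\,|w|\le C\rho^2L^2.$$

The primitive $V_w$ vanishes at the ends of $\Omega_j$ and is monotone on each side of $x_j^*$. Thus it has constant sign in $\Omega_j$, and $\int_{\Omega_j}|V_w|=\int_{\Omega_j}|x-x_j^*||w|$. It follows that

$$\|V_w\|_{L^1}\le C\rho^2L^2,\qquad\|w\|_{-1}^2\le C\rho^3L^3.$$

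Integrating by parts and using (3.3), we also get $|\int(\varphi_{\chi_{\omega^*}}-\psi)w|\le C\mu\|V_w\|_{L^1}$. Hence (3.2), applied at $\chi_{\omega^*}$, gives

$$\mathcal J(\omega)-\mathcal J(\omega^*)=\sum_j\int_{\Omega_j}\big(\psi-\psi(x_j^*)\big)w+O(\rho^3L^3).$$

The left-hand side is at most $t\rho^2L^2$, because $|\omega^*|=|\omega|\le\kappa'$.

Now $\psi$ is $C^1$ and strictly monotone near $x_j$, and it is bounded away from zero in the rest of $\Omega_j$. So, for small $\rho$, the function $\psi-\psi(x_j^*)$ is nonpositive in $\Omega_j\cap\omega^*$ and nonnegative in $\Omega_j\setminus\omega^*$. Its modulus is at least $(1-o(1))s_j\min\{|x-x_j^*|,\rho L^3\}$. Since $w$ has the same signs, (4.3) follows. □

For a mesh $\mathcal P$ with smallest cell length $\rho$ and for $\varepsilon\ge0$, let $\mathcal B(\mathcal P,t,\varepsilon)$ be the set of $\kappa'\in(0,1)$ for which some union of cells $\omega$ satisfies (4.1) and

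$$|\mathcal N(\omega)-3L/\pi^2|\ge\varepsilon L.\tag{4.5}$$

Condition (4.5) is void when $\varepsilon=0$.

**Lemma 4.2** *There is $\gamma(\varepsilon)\ge0$, independent of $t$ and positive if $\varepsilon>0$, such that*

$$\big|\mathcal B(\mathcal P,t,\varepsilon)\cap[\kappa-\rho,\kappa]\big|\le\rho^{\frac32-\frac t{2K}+\gamma(\varepsilon)-o(1)}.$$

**Proof.** We count the unions of cells $\omega$ which satisfy (4.5) and, for some $\kappa'\in[\kappa-\rho,\kappa]$, (4.1).

Call a cell *special* if it contains one of the points $x_j^*$ or a common endpoint of two of the $\Omega_j$. There are at most $2q$ special cells. Since $|x_j^*-x_j|\le C\rho L$, there are at most $CL^q$ possibilities for the cells containing the $x_j^*$ and for the values of $\chi_\omega$ in the special cells. Fix one of these possibilities.

Every other cell lies in some $\Omega_j$, on one side of $x_j^*$, and this determines the value of $\chi_{\omega^*}$ in it. On each side, number these cells $i=0,1,\dots$, moving away from $x_j^*$. Put $X_{j,\pm,i}=1$ if the corresponding cell exists and lies in $\omega\triangle\omega^*$, and $X_{j,\pm,i}=0$ otherwise. The array $X$ determines $\omega$.

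The cell with number $i$ has length at least $\rho$ and is at distance at least $i\rho$ from $x_j^*$. For large $L$, (4.3) shows first that $X$ vanishes for $i\ge L^3$, and then that

$$\mathcal E(X):=\sum_{j,\pm,i}s_j\,i\,X_{j,\pm,i}\le(t+o(1))L^2.\tag{4.6}$$

Counting the jumps of $\chi_\omega$, we also have

$$|2\mathcal N(\omega)-Y(X)|\le C,\qquad Y(X):=\sum_{j,\pm,i}|X_{j,\pm,i+1}-X_{j,\pm,i}|.\tag{4.7}$$

Let $\tau=1/(2K)$, so that $\sum_j(\tau s_j)^{-1}=3/\pi^2$. On the finitely supported arrays of zeros and ones, consider the probability

$$\mathbb P(X)=\mathcal Z^{-1}e^{-\tau\mathcal E(X)/L}.$$

The entries are independent, and $X_{j,\pm,i}=1$ with probability $\Phi(\tau s_ji/L)$, where $\Phi(y)=1/(1+e^y)$. We have

$$\int_0^\infty\log(1+e^{-y})\,dy=\frac{\pi^2}{12},\qquad\int_0^\infty2\Phi(1-\Phi)\,dy=1.$$

Comparing sums with integrals, we obtain

$$\log\mathcal Z=\frac L2+O(1),\qquad\mathbb E\,Y=\Big(\frac6{\pi^2}+o(1)\Big)L.$$

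Separating even and odd $i$, we write $Y$ as the sum of two sums of independent Bernoulli variables, each with mean $O(L)$. For $\varepsilon>0$, Bernstein's inequality gives $\gamma(\varepsilon)>0$ such that, for large $L$,

$$\mathbb P\big(|Y-6L/\pi^2|\ge\varepsilon L\big)\le e^{-\gamma(\varepsilon)L}.$$

This also holds for $\varepsilon=0$, with $\gamma(0)=0$.

By (4.5) and (4.7), the arrays we are counting belong to this event. By (4.6), each has probability at least $\mathcal Z^{-1}e^{-\tau(t+o(1))L}$. So the total number of designs is at most

$$\exp\Big(\Big(\frac12+\frac t{2K}-\gamma(\varepsilon)+o(1)\Big)L\Big).$$

By (4.2), each design accounts for a set of values $\kappa'$ of measure at most $C\rho^2L^2$. The lemma follows. □

**Proof of Theorem 2.3.** For rational $t>0$, $\varepsilon\ge0$ and an integer $m\ge2$, let $S(t,\varepsilon,m)$ be the set of $\kappa\in(0,1)$ such that

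$$|\mathcal B(\mathcal P,t,\varepsilon)\cap[\kappa-\rho,\kappa]|\le\rho^{1+1/m}$$

for every mesh with $\rho\le1/m$.

Fix such a mesh and an interval $Q$ of length $\rho$. Put $\mathcal B=\mathcal B(\mathcal P,t,\varepsilon)$ and $A=\mathcal B\cap S(t,\varepsilon,m)\cap Q$. For every $\kappa\in A$ we have

$$A\subset(\mathcal B\cap[\kappa-\rho,\kappa])\cup[\kappa,\sup A].$$

Letting $\kappa$ tend to $\sup A$, we see that $A$ has outer measure at most $\rho^{1+1/m}$. Thus $\mathcal B\cap S(t,\varepsilon,m)$ has outer measure at most $2\rho^{1/m}$.

We apply the Borel–Cantelli lemma to each of the countably many triples. For almost every $\kappa$, whenever $\kappa\in S(t,\varepsilon,m)$ we have $\kappa\notin\mathcal B(\mathcal P_n,t,\varepsilon)$ for all large $n$.

Let such a $\kappa$ be regular. By Lemma 4.2, it belongs to some $S(t,\varepsilon,m)$ as soon as $t<K(1+2\gamma(\varepsilon))$. Taking $\varepsilon=0$ and any rational $t<K$ proves a). Taking any rational $\varepsilon>0$ and a rational $t\in(K,K(1+2\gamma(\varepsilon)))$ proves b). □

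## 5 Proof of the convergence estimate for the graded meshes

To prove the upper bounds we correct the measure of $\bar\omega$ near a zero of $\psi$. The next lemma provides a place where both materials are present.

**Lemma 5.1** *Assume (H1), $\lambda>0$ and $0<w\le1$. There is a closed interval $W\subset[0,1]$, with $w\le|W|\le2w$, which contains a zero of $\psi$ and satisfies*

$$\big||\bar\omega\cap W|-\kappa|W|\big|\le r.$$

**Proof.** Let $k=\lfloor1/w\rfloor$. The mean values of $\theta_0$ in the $k$ intervals $[i/k,(i+1)/k]$ have average $\kappa$. By continuity, $\theta_0$ has mean value $\kappa$ in some interval $W$ of length $1/k$. Since $0<\kappa<1$, (2.1) shows that $\psi$ vanishes somewhere in $W$. The estimate follows from (3.9). □

**Proof of Theorem 2.7.** The number of cells is $2^m(1+\sum_{j=1}^m2^{-\lfloor j/2\rfloor})\le4\cdot2^m$. All of them have length at most $\ell=2^{-m}$. We may assume that $\lambda>0$ and that $m$ is large. Take $W$ from Lemma 5.1 with $w=6\ell/(1-\kappa)$, and a zero $x_0\in W$ of $\psi$.

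For $j,k$ as in (2.4), the interval $[(k+2^{-j})\ell,(k+2^{1-j})\ell)$ is a cell. So, for each $j\in\{1,\dots,m\}$, there is a cell $T_j$ of length $2^{-j}\ell$ all of whose points are within $2^{j/2}\ell$ of $x_0$.

Call $\kappa-|\omega|$ the deficit of a set $\omega$. The deficit of $\bar\omega\setminus\bigcup_jT_j$ lies in $[0,2\ell)$. Since $|W\setminus\bar\omega|\ge5\ell$, the cells contained in $W\setminus\bar\omega$ and different from the $T_j$ have total length at least $2\ell$. We add them one at a time until the deficit lies in $[0,\ell)$. We then expand the deficit divided by $\ell$ in base two, and add $T_j$ whenever the $j$-th digit is one, $1\le j\le m$.

The resulting set $\omega$ has deficit in $[0,\ell^2]$. It differs from $\bar\omega$ only in $W\cup\bigcup_jT_j$. Hence $\|\chi_\omega-\theta_0\|_*\le C\ell$ and, by (3.10),

$$\int|\psi|\,|\chi_\omega-\theta_0|\le C\ell^2+C|W|^2+C\sum_{j=1}^m2^{j/2}\ell\cdot2^{-j}\ell\le C\ell^2.$$

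We conclude by (3.8). □

## 6 Proof of the convergence estimates for the random meshes

In this section $L=\log n$ and $\eta=\eta_n$. The following lemma shows that, for random lengths, the count in Lemma 4.2 is the only obstruction to adjusting the volume.

**Lemma 6.1** *Let $s_1,\dots,s_q>0$, let $K$ be given by (2.2), and let $t>K$. Let $\ell_{j,\pm,i}$, $1\le j\le q$, $i\ge1$, be independent and uniform in $[1,1+\eta]$. There are a constant $M$ and a sequence $\varepsilon_n\to0$ such that, for large $n$, the following holds with probability at least $1-n^{-q-2}$.*

*For every real $T$ with $|T|\le2q+1$ there is an array $X$ of zeros and ones, vanishing for $i>ML$, such that*

$$\Big|\sum_jm_j-T\Big|\le\frac2n,\qquad\max_j|m_j|\le\varepsilon_nL,\qquad\mathcal E(X)\le tL^2.$$

*Here $\mathcal E$ is defined as in (4.6), and $m_j=\sum_i(\ell_{j,+,i}X_{j,+,i}-\ell_{j,-,i}X_{j,-,i})$.*

**Proof.** We say that an index is *selected* if the entry of $X$ is one, and we call $\sum_jm_j$ the *sum* of the selection.

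*Step 1. A large family of cheap selections.* Let $H(p)=-p\log p-(1-p)\log(1-p)$. We have $\int_0^\infty H(\Phi(y))\,dy=\pi^2/6$ and $\int_0^\infty y\Phi(y)\,dy=\pi^2/12$. So, for every $\tau>0$,

$$2\sum_j\int_0^\infty H(\Phi(\tau s_jx))\,dx=\frac1{2K\tau},\qquad2\sum_js_j\int_0^\infty x\,\Phi(\tau s_jx)\,dx=\frac1{4K\tau^2}.$$

Take $\tau$ slightly smaller than $1/(2K)$, so that the first quantity exceeds $1$ and the second is less than some $t'<t$. Fix $\gamma>0$ and $M_0$ such that the first one exceeds $1+2\gamma$ when its integrals are restricted to $(0,M_0)$.

For each $(j,\pm)$, consider the blocks $\{(k-1)b+1,\dots,kb\}$, $1\le k\le M_0L/b$, where $b$ is a fixed integer. In such a block we select exactly $\nu=\lfloor b\,\Phi(\tau s_jkb/L)\rfloor$ indices. The number of ways to do it is

$$N=\binom b\nu\ge\frac{e^{bH(\nu/b)}}{b+1}.$$

Since $H$ is uniformly continuous, we can take $b$ so large that, by Riemann sums,

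$$\sum_{\text{blocks}}\log\frac N{4b+2}\ge(1+\gamma)L\tag{6.1}$$

for large $n$. All these selections satisfy $\mathcal E\le t'L^2$. They also satisfy $|m_j|\le M_0\eta L$, because the same number of indices is selected in $(j,+)$ and $(j,-)$.

*Step 2. Their sums approximate a fixed fraction of an interval.* We reveal the blocks one by one. Starting from $[0,1/n]$, we construct sets $A$ of nondecreasing measure, depending only on the lengths already revealed. Each $A$ is contained in an interval of length $\eta/2$, and each of its points is within $1/n$ of the sum of a selection in the revealed blocks.

Given $A$, let $\zeta_1,\dots,\zeta_N$ be the sums of the selections in the next block. The set $\tilde A=\bigcup_i(A+\zeta_i)$ lies in an interval of length $(b+1/2)\eta$, which we cut into $2b+1$ equal pieces. The new set is one of largest measure among $A+\zeta_1$ and the intersections of $\tilde A$ with these pieces.

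Let $\delta\in(0,2^{-b})$ be a constant. Call the step *bad* if $|A|\le\delta\eta$ and the new set has measure less than $N|A|/(4b+2)$. In that case $|\tilde A|<N|A|/2$, and therefore

$$\sum_{i<i'}|(A+\zeta_i)\cap(A+\zeta_{i'})|>N|A|/2.$$

Each difference $\zeta_i-\zeta_{i'}$ has a density bounded by $1/\eta$, so each term has conditional expectation at most $|A|^2/\eta$. By Markov's inequality, a step is bad with conditional probability at most $N\delta\le2^b\delta$.

There are at most $2qM_0L$ steps. Hence the probability that at least $\gamma L/b$ of them are bad is at most

$$2^{2qM_0L}(2^b\delta)^{\gamma L/b}.$$

We fix $\delta$ so small that this is at most $n^{-q-3}$. Outside this event, the final set satisfies $|A|>\delta\eta$. Otherwise, since each term of (6.1) is at most $b$, we would have $\log|A|\ge-L+(1+\gamma)L-\gamma L=0$, which is absurd.

From now on we condition on the blocks and assume $|A|>\delta\eta$. Let $a$ be the centre of an interval of length $\eta/2$ containing $A$. By Step 1, $|a|\le qM_0\eta L+1$.

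*Step 3. Reaching every target.* We take $j=1$ and three consecutive ranges of $R=\lceil M_1L\rceil$ values of $i$, placed just after the blocks. Selecting both $(1,+,i)$ and $(1,-,i)$ adds $\xi_i=\ell_{1,+,i}-\ell_{1,-,i}$ to the sum. This variable has density $(\eta-|x|)_+/\eta^2$.

For large $n$, there are at most $n$ points $y\in n^{-1}\mathbb Z$ with $|y-a|\le\eta/2+1/n$. For each of them, $y-A\subset[-4\eta/5,4\eta/5]$, and so $y\in A+\xi_i$ with probability at least $\delta/5$. Except with probability $n(1-\delta/5)^R$, we therefore have:

(∗) Every number within $\eta/2$ of $a$ is within $2/n$ of the sum of a selection from Step 1 together with one pair from the first range.

Each of the events $\xi_i\ge\eta/2$ and $\xi_i\le-\eta/2$ has probability $1/8$. By Hoeffding's inequality, each occurs at least $R/16$ times in the second range, except with probability $2e^{-R/128}$. We fix $M_1$ so that both exceptional probabilities in this step are at most $n^{-q-3}$.

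Now let $T$ be given. Select at most $|T-a|$ indices of a single sign in the third range, so that their sum differs from $T-a$ by at most $2$. Next select at most $4/\eta$ pairs of the appropriate sign in the second range, to reduce this difference to at most $\eta/2$. Enough indices are available by (2.3). Finally apply (∗). The total sum is within $2/n$ of $T$.

In this step we have selected $O(\eta L+1/\eta)=o(L)$ indices, all with $i\le ML$, where $M=M_0+3M_1+1$. They add $o(L^2)$ to $\mathcal E$ and $o(L)$ to $|m_1|$. This proves the lemma. □

**Proof of Theorem 2.4.** Fix $q$ and rational $s_1,\dots,s_q,t$ as in Lemma 6.1. Choose the indices of $q$ nodes of $\mathcal R_n$, at least $ML$ cells away from the boundary and $2ML$ cells away from each other. Label the two sides of each node with $+$ and $-$, and number the cells $i=1,2,\dots$ moving away from it.

There are at most $(2n)^q$ such choices. By the Borel–Cantelli lemma, almost surely the conclusion of Lemma 6.1 holds for all of them when $n$ is large. We fix a realization for which this is true for each of the countably many values of $(q,s_1,\dots,s_q,t)$. This event does not involve the data of the problem.

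Suppose that a union of cells $\omega^b$ contains the first $\lfloor ML\rfloor$ cells on each negative side and none of the first $\lfloor ML\rfloor$ on each positive side. Suppose also that $|\kappa-|\omega^b||\le qr$. Since $\Lambda r\le2$, we can use the lemma with

$$T=\Lambda(\kappa-|\omega^b|)-2/n.$$

Changing the material in the selected cells gives a set $\omega$ with

$$0\le\kappa-|\omega|\le4n^{-2}.\tag{6.2}$$

*Proof of b).* Let $\kappa$ be regular and let $t>K(\kappa)$ be rational. Choose rational $s_j'>s_j$ for which the constant in (2.2) is still less than $t$. Define $\omega^b$ by moving each interface of $\omega_0$ to a nearest node, and construct $\omega$ as above, with the slopes $s_j'$.

The $i$-th cell on either side lies within $(i+1)r$ of $x_j$. So, for large $n$,

$$\int|\psi|\,|\chi_\omega-\theta_0|\le Cr^2+r^2\sum_{j,\pm,i}s_j'(i+1)X_{j,\pm,i}\le(t+o(1))r^2L^2.$$

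The primitive of $\chi_\omega-\theta_0$ is $O(rL)$ everywhere. Since $m_j=o(L)$, it is $o(rL)$ outside $q$ intervals of length $O(rL)$ around the $x_j$. Hence $\|\chi_\omega-\theta_0\|_{-1}^2=o(r^2L^2)$. By (3.8), (6.2) and $r\sim1/n$, the error is at most $(t+o(1))n^{-2}L^2$. We let $t$ decrease to $K(\kappa)$.

*Proof of a).* We may assume $\lambda>0$. Let $M$ correspond to $q=s_1=t=1$. Take $W$ from Lemma 5.1 with

$$w=\frac{(ML+5)\,r}{\min\{\kappa,1-\kappa\}},$$

and let $W'$ be the union of the cells contained in $W$. Define $\omega^b$ by replacing $\bar\omega\cap W'$ with the part of $W'$ to the left of a node $y$, chosen so that $|\kappa-|\omega^b||\le r$. By (3.9) and Lemma 5.1 this is possible, and the parts of $W'$ to the left and to the right of $y$ have lengths at least $\kappa|W|-4r$ and $(1-\kappa)|W|-5r$. So each contains at least $ML$ cells.

The construction above gives a set $\omega$ which satisfies (6.2) and agrees with $\bar\omega$ outside $W$. In $W$ we have $|\psi|\le C|W|$. By (3.8), (3.9) and (3.10),

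$$\mathcal J(\omega)-I(\kappa)\le C|W|^2\le Cn^{-2}\log^2n.\qquad□$$

## 7 Two examples

**Proof of Proposition 2.8.** The flux is $\sigma_\theta=c_\theta-x$, with $\int\sigma_\theta z_\theta=0$. Therefore

$$\hat{\mathcal J}(\theta)=-\int\sigma_\theta^2z_\theta=-\min_{y\in\mathbb R}\int(y-x)^2z_\theta\ge-\int\Big(x-\frac12\Big)^2z_\theta,\tag{7.1}$$

with equality if $\theta$ is symmetric about $1/2$. For symmetric $\theta$, (3.6) gives $p=0$ and $\varphi_\theta=-\Delta(x-1/2)^2$.

Let $\theta_0^\kappa$ be the characteristic function of $\{|x-1/2|>(1-\kappa)/2\}$, and put

$$\lambda=\Delta(1-\kappa)^2/4,\qquad\psi=\lambda-\Delta(x-1/2)^2.$$

The zeros of $\psi$ are $x_1=\kappa/2$ and $x_2=1-\kappa/2$, with $s_1=s_2=\Delta(1-\kappa)$. Moreover, $|\psi(x)|\ge\frac12\Delta(1-\kappa)\operatorname{dist}(x,\{x_1,x_2\})$. The set where this distance is at most $y$ has measure at most $4y$. So (7.1) gives, for $\theta\in\hat{\mathcal U}_\kappa$,

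$$\hat{\mathcal J}(\theta)-\hat{\mathcal J}(\theta_0^\kappa)\ge\int|\psi|\,|\theta-\theta_0^\kappa|+\lambda\Big(\kappa-\int\theta\Big)\ge\frac{\Delta(1-\kappa)}{16}\|\theta-\theta_0^\kappa\|_{L^1}^2.\tag{7.2}$$

This proves a).

For b), let $\delta=1/(2n+2)$ and $\kappa_i=1/4+i\delta$, $0\le i\le n+1$. If the assertion fails, (7.2) provides $\theta_i\in\mathcal V$ with $\|\theta_i-\theta_0^{\kappa_i}\|_{L^1}<\delta/2$ for every $i$. The $n+1$ differences $\theta_0^{\kappa_i}-\theta_0^{\kappa_{i-1}}$ are characteristic functions of disjoint sets of measure $\delta$. Each $\theta_i-\theta_{i-1}$ is at $L^1$ distance less than $\delta$ from the corresponding one. By the triangle inequality, the $n+1$ functions $\theta_i-\theta_{i-1}$ are linearly independent. This contradicts $\dim\mathcal V=n$. □

**Proof of Proposition 2.9.** The control $\theta\equiv1/2$ gives $I(\kappa)=\hat e(\mathcal P,\kappa)=0$.

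Let $\omega$ be a union of cells. In each cell, $(u_\omega-u^*)'$ equals one of two affine functions, according to the material. Their slopes are $\pm\Delta/2$, so each has modulus at least $\Delta/16$ outside an interval of length $1/4$. Removing these two intervals from the cells leaves at most $n+2$ intervals, whose lengths $l_k$ add up to at least $1/2$. In each of them $u_\omega-u^*$ is monotone, with derivative of modulus at least $\Delta/16$. Hence

$$\mathcal J(\omega)\ge\frac\Delta{64}\sum_kl_k^2\ge\frac{\Delta}{256(n+2)}.\qquad□$$
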